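# The Minimax Regret of Fair Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair online influence maximization, a learner repeatedly seeds a network with unknown activation probabilities and is rewarded by a function $W$ of the expected influence on each demographic group. Wang et al. (2025) bounded the regret under monotonicity and bounded smoothness. We determine the minimax regret of **every** bounded $W$, up to logarithmic factors. On $n$ nodes and at every horizon $T\ge n$, it is $\tilde\Theta\big(T\,\omega(\sqrt{n/T})\big)$, where $\omega$ is the Hellinger modulus of continuity of $W$. The upper bound needs no monotonicity. It does not depend on the numbers of edges, seeds or groups, or on any minimum triggering probability. The rate is $\tilde\Theta(\sqrt{nT})$ for maximin fairness and $\tilde\Theta\big(nT(n/T)^{\min\{\alpha,1/2\}}\big)$ for the welfare function with parameter $\alpha>0$. Diversity fairness behaves differently. Its minimax regret is linear in $T$, so the logarithmic bound previously stated for it cannot hold. When violations are charged by their size, its rate is $\tilde\Theta(n^{4/3}T^{2/3})$.

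## 1 Introduction

Influence maximization (IM) asks for $K$ seed nodes whose cascade reaches many others (Kempe et al., 2003). A large cascade can still miss a minority group. Fair IM therefore optimizes a function of the influence on each group (Tsang et al., 2019; Farnadi et al., 2020; Rahmattalabi et al., 2021).

Wang et al. (2025) introduced the online version of this problem. Their FOIM framework combines a combinatorial bandit algorithm with an offline fair oracle. Their main results are regret bounds for maximin fairness, diversity fairness and welfare functions. The bounds grow polynomially in the number of edges $m$ and in $1/p^*$, where the least positive triggering probability $p^*$ can be exponentially small in $n$. No lower bounds were given.

Three difficulties stand between those results and optimal ones. First, fair rewards can be very steep where a group receives little influence, so additive error bounds are too coarse. Second, estimating every edge introduces a dependence on $m$, while a union bound over seed sets introduces a dependence on $K$. Third, a lower bound for arbitrary $W$ must realize prescribed group utilities in a network whose feedback reveals little about them.

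Our contributions are as follows.

- We prove upper and lower bounds that match up to logarithms for every bounded $W$ (Theorem 1). In particular, sublinear minimax regret is possible exactly when $W$ is continuous.
- We prove a Hellinger confidence bound that holds simultaneously over seed sets (Lemma 2). The budget $K$ enters it only through $\tilde O(K)$ samples per node, which take $\tilde O(n)$ rounds to collect.
- We settle the rates of the three notions studied by Wang et al. (Theorems 2–4). The welfare rate changes exponent at $\alpha=1/2$.

| Notion | From the analysis of Wang et al. | Minimax regret (this paper) |
|---|---|---|
| Maximin | $\sqrt{m^3T/p^*}$ | $\sqrt{nT}$ |
| Welfare, $\alpha\ge1$ | $n\sqrt{m^3T/p^*}$ | $n\sqrt{nT}$ |
| Welfare, $1/2\le\alpha<1$ | $mn(m/p^*)^{\alpha/2}T^{1-\alpha/2}$ | $n\sqrt{nT}$ |
| Welfare, $0<\alpha<1/2$ | $mn(m/p^*)^{\alpha/2}T^{1-\alpha/2}$ | $n^{1+\alpha}T^{1-\alpha}$ |
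| Diversity | see Theorem 3 | $nT$ |
| Diversity, soft regret | not considered | $n^{4/3}T^{2/3}$ |
| Any bounded $W$ | not covered | $T\,\omega(\sqrt{n/T})$ |

Table 1: Problem-independent regret, omitting logarithms and constants that depend on $\alpha$. The minimax regret is the worst case over $n$-node instances.

Our optimal algorithm enumerates seed sets and does not run in polynomial time. Proposition 1 gives a weaker guarantee, with $m$ in place of $n$, using only the offline oracle of FOIM.

## 2 Related Work

**Fair influence maximization and welfare.** Maximin and diversity fairness are due to Tsang et al. (2019), and the welfare formulation is due to Rahmattalabi et al. (2021). The closest work to ours is Wang et al. (2025), whose problem we study. Outside networks, Pardeshi et al. (2026) treat online allocation under monotone, concave and Lipschitz welfare functions. We assume none of these three properties.

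**Online influence maximization.** FOIM builds on CUCB (Chen et al., 2016). Wang & Chen (2017) removed the factor $1/p^*$ under triggering probability modulated (TPM) smoothness. Maximin fairness satisfies TPM (Wang et al., 2025, Appendix A.13). The valid constant is $1$, since one edge can decide a whole group. This gives regret $\tilde O(m\sqrt T)$, or $O(m^2\log T/\Delta)$ with gap $\Delta$. Perrault et al. (2020) and Liu et al. (2022) sharpened the dependence on the number of triggered edges, with bounds that still sum over edges.

Recently, Hu & Ghuge (2026) used a Hellinger chain rule to bound semi-bandit regret for strongly monotone stochastic optimization. Taking edges as their items gives $\tilde O(n\sqrt{mT})$ for the total spread. Proposition 1 adapts that approach to fair rewards. Theorem 1 replaces $m$ by $n$ and needs a different argument.

**Techniques.** Several ingredients come from earlier work.

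- Describing minimax rates by a Hellinger modulus goes back to Donoho & Liu (1991).
- Phased elimination with an optimal design is standard (Kiefer & Wolfowitz, 1960; Lattimore & Szepesvári, 2020).
- Lemma 2 uses replay of stored samples (Wang, Du, Yang & Kakade, 2020), averaging over permutations (Hoeffding, 1963), and dyadic grouping of triggering probabilities (Wang & Chen, 2017). Its new step is to describe a seed set by the points where its cascades enter a group of nodes.
- Our lower bounds adapt the hidden-arm argument (Auer et al., 2002), small-probability instances for cascading bandits (Vial et al., 2022), and costly revealing actions (Cesa-Bianchi et al., 2006).

## 3 Background

**Influence maximization.** Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. In the independent cascade model, each edge $e$ is live independently with probability $\mu_e$. A seed set $S$ activates the nodes reachable from it along live edges. We write $p^\mu_v(S)$ for the probability that $v$ is activated, and omit the superscript for the true $\mu$.

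For nonempty groups $C_1,\dots,C_g\subseteq V$, put
$$I_i(S)=\sum_{v\in C_i}p_v(S),\qquad u_i^\mu(S)=\frac1{|C_i|}\sum_{v\in C_i}p^\mu_v(S).$$

**Online IM.** The learner knows everything except $\mu$. In round $t$ it chooses $S_t$ with $|S_t|\le K\le n$. A fresh cascade runs, and the learner sees the state of every edge leaving an activated node. For a reward $r_\mu$ with maximum $\mathrm{OPT}$,
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-r_\mu(S_t)\big).$$
The gap $\Delta$ is the least positive value of $\mathrm{OPT}-r_\mu(S)$. Throughout, $T\ge n$ and $L=\lceil\log_2(2nT)\rceil$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

We often give each edge $e$ a *stack* of independent Bernoulli$(\mu_e)$ entries. Each activation of its tail reads the next unread entry. The decision to read an entry is made before seeing it, so this generates fresh cascades with the correct law.

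**Hellinger distance.** For $x,y\in[0,1]$, define the metrics $d$ and $h$ by
$$d(x,y)=|\arcsin\sqrt x-\arcsin\sqrt y|,\qquad h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2 .$$
Then $h=2\sin(d/2)$. We use four standard facts.

- **(H1)** $\max\{|x-y|,|\sqrt x-\sqrt y|\}\le h\le d\le2h$ and $h^2\le2|x-y|$. In particular, $x\le2y+2h^2$.
- **(H2)** $h^2$ is jointly convex.
- **(H3)** If $Y$ is the mean of $M$ independent Bernoulli variables, not necessarily identically distributed, then $\Pr[h^2(Y,\mathbb EY)>b/M]\le2e^{-b}$. This follows from Theorem 1 of Hoeffding (1963) and $h^2\le\mathrm{kl}$.
- **(H4)** The total variation distance between $\mathrm{Ber}(x)^{\otimes M}$ and $\mathrm{Ber}(y)^{\otimes M}$ is at most $\sqrt{1-\cos^{2M}d(x,y)}\le\sqrt M\,d(x,y)$.

## 4 The Fair Elimination Framework

### 4.1 Fairness Constraints

A fairness notion consists of a bounded function $W:[0,1]^g\to\mathbb R$ and a nonempty family $\mathcal S$ of *admissible* sets of size at most $K$. The family can express rules on the seeds, such as group quotas. An admissible set earns $r_\mu(S)=W(u^\mu(S))$. Any other set of size at most $K$ may be played and earns $\inf W$. In the three notions below, all sets are admissible.

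**Maximin fairness.** Here $W(x)=\min_i x_i$.

**Diversity fairness.** Let the groups partition $V$. Let $\tau_i$ be the largest expected spread of $\lceil K|C_i|/n\rceil$ seeds in the induced subgraph $G[C_i]$. A set is *diverse* if $I_i(S)\ge\tau_i$ for all $i$, and we assume that a diverse set exists. The reward of Wang et al. is $I(S)=\sum_iI_i(S)$ for diverse sets and $0$ otherwise.

The thresholds depend on $\mu$, so this reward is not a known function of $u^\mu(S)$, and we treat it separately. We also consider the *soft regret*
$$\mathrm{Soft}(T)=\mathbb E\sum_{t=1}^T\Big[(\mathrm{OPT}-I(S_t))_++\sum_i(\tau_i-I_i(S_t))_+\Big].$$

**Welfare function.** Let the groups partition $V$, and put $W(x)=\sum_i|C_i|\phi_\alpha(x_i)$, where $\phi_\alpha(x)=x^\alpha/\alpha$ for $\alpha>0$.

For $\alpha\le0$ the usual welfare is unbounded below, and the bounds of Wang et al. depend on a lower bound for the utilities. We fix a floor $\eta\in(0,1/4]$ and use $\phi_\alpha(x)=\max\{x,\eta\}^\alpha/\alpha$ and $\phi_0(x)=\ln\max\{x,\eta\}$. This is their reward whenever all utilities are at least $\eta$.

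### 4.2 Elimination Algorithm

**Definition 1 (Hellinger modulus).**
$$\omega(\delta)=\sup\{|W(x)-W(y)|:\ \max_i d(x_i,y_i)\le\delta\}.$$

Let $\Lambda=c_0L^7$ for a sufficiently large absolute integer constant $c_0$, and let $N_0=K\Lambda$. A *sweep* seeds every node once, in $\lceil n/K\rceil$ rounds. For a distribution $\rho$ on seed sets, write $f(\rho)=\mathbb E_{S\sim\rho}f(S)$.

---

**Algorithm 1: Fair Elimination**

Set $\mathcal A=\mathcal S$ and $\hat\mu=0$. For phases $\ell=0,1,\dots$, put $\epsilon=2^{-\ell}$ and $T_\ell=16n\Lambda/\epsilon^2$. Perform the following steps until $T$ rounds have been played.

1. For $S\in\mathcal A$, set $\underline p_v(S)=\big(\sqrt{p_v^{\hat\mu}(S)}-2\epsilon\big)_+^2$. Let $V^+$ consist of the nodes with $\underline p_v(S)>0$ for some $S\in\mathcal A$.
2. Choose a distribution $\rho$ on $\mathcal A$ maximizing $\sum_{v\in V^+}\ln\underline p_v(\rho)$.
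3. Let $N_v$ be the largest of $N_0,2N_0,4N_0,\dots$ that is at most $\max\{N_0,\,T_\ell\,\underline p_v(\rho)/2\}$.
4. Perform $N_0$ sweeps. Then play $T_\ell$ independent draws from $\rho$.
5. For each edge $e$ leaving $v$, reset $\hat\mu_e$ to the mean of its first $N_v$ observations in this phase, or to $0$ if there are fewer.
6. Keep in $\mathcal A$ only the sets with $r_{\hat\mu}(S)\ge\max_{S'\in\mathcal A}r_{\hat\mu}(S')-2\omega(2\epsilon)$.

---

## 5 Theoretical Analysis

The modulus $\omega$ takes the place of both monotonicity and bounded smoothness. We first bound it for the standard notions and then state the regret bounds.

### 5.1 Fairness Analysis

**Lemma 1.** *Every bounded $W$ satisfies $\omega(k\delta)\le\lceil k\rceil\omega(\delta)$ for $k>0$, and $\sup W-\inf W=\omega(\pi/2)$. Maximin fairness has $\omega(\delta)\le\delta$. The welfare function has*
$$\omega(\delta)\le\begin{cases}2n\delta,&\alpha\ge1/2,\\ n\delta^{2\alpha}/\alpha,&0<\alpha<1/2,\\ 2n\eta^{\alpha-1/2}\delta,&\alpha\le0.\end{cases}$$

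*Proof.* **P1 – General properties.** In the coordinates $\arcsin\sqrt{x_i}$, the domain is $[0,\pi/2]^g$ with the sup-norm. Its diameter is $\pi/2$. A segment of length at most $k\delta$ splits into $\lceil k\rceil$ segments of length at most $\delta$.

**P2 – Particular notions.** The maximin bound follows from $|x-y|\le d(x,y)$. For welfare, use $|\sqrt x-\sqrt y|\le d(x,y)$ and consider $z\mapsto\phi_\alpha(z^2)$ on $[0,1]$. This map is $2$-Lipschitz for $\alpha\ge1/2$ and $2\eta^{\alpha-1/2}$-Lipschitz for $\alpha\le0$. In the remaining case, $|z^{2\alpha}-z'^{2\alpha}|\le|z-z'|^{2\alpha}$. ∎

**Non-monotone notions.** Wang et al. exclude equity because it is not monotone. An equity penalty causes no difficulty here. For example, $W(x)=\frac1g\sum_ix_i-\max_{i,j}|x_i-x_j|$ has $\omega(\delta)\le3\delta$.

### 5.2 Fair Regret Analysis

The upper bound rests on the following lemma, proved in Appendix A.1.

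**Lemma 2 (Uniform confidence bound).** *Let $\epsilon=2^{-\ell}$ for an integer $\ell\ge0$, with $\epsilon^{-2}\le T$. Fix counts $N_v\in\{N_0,2N_0,4N_0,\dots\}$, all at most $T$. For each edge $e$ leaving $v$, let $\hat\mu_e$ be the mean of $N_v$ Bernoulli$(\mu_e)$ samples, all samples being independent.*

*Call $v$ **heavy** for $S$ if $p_v(S)>64\epsilon^2$. Call $S$ **covered** if $|S|\le K$ and*
$$\sum_{v\text{ heavy for }S}\frac{p_v(S)}{N_v}\le\frac{\epsilon^2}{\Lambda}.\tag{1}$$
*With probability at least $1-2^{-8L}$, we have $h\big(p_v^{\hat\mu}(S),p_v(S)\big)\le\epsilon$ for all covered $S$ and all $v$.*

**Theorem 1 (Minimax regret of every fairness notion).** *Let $W:[0,1]^g\to\mathbb R$ be bounded.*

*(a) On every instance and for every $\delta\in(0,1]$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le16\,T\omega(\delta)\,\mathbf 1\{16\omega(\delta)\ge\Delta\}+O(nL^8)\,\frac{\omega(\delta)}{\delta^2}.\tag{2}$$
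*In particular, $\mathrm{Reg}(T)=O\big(L^4\,T\,\omega(\sqrt{n/T})\big)$.*

*(b) Let $n\ge\max\{200,2g\}$. There are an $n$-node graph with at most $2n$ edges, $g$ disjoint groups, and an admissible family with $K=1$, such that every algorithm has, for some $\mu$,*
$$\mathrm{Reg}(T)=\Omega\left(\frac{T\,\omega(\sqrt{n/T})}{\min\{g,\log_2(2T/n)\}}\right).$$

*All implied constants are absolute.*

The proofs are in Appendices A.2 and A.3. By compactness, $W$ is continuous exactly when $\omega(\delta)\to0$ as $\delta\to0$. Hence, for fixed $n\ge\max\{200,2g\}$, the minimax regret is $o(T)$ if and only if $W$ is continuous.

Part (b) restricts the admissible seeds. The lower bounds in the next three theorems do not: every seed set is admissible, and the groups partition $V$.

**Theorem 2 (Maximin fairness regret).** *Algorithm 1 has regret $\tilde O(\min\{\sqrt{nT},\,n/\Delta\})$. For every $1\le K\le n/200$, every algorithm has regret $\Omega(\sqrt{nT})$ on some $n$-node instance with budget $K$.*

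The proof is in Appendix A.4. For comparison, Theorem 1 of Wang et al. gives $O(m^3\log T/(p^*\Delta))$.

**Theorem 3 (Diversity fairness regret).** *Let $n\ge32$.*

*(a) Every algorithm has $\mathrm{Reg}(T)=\Omega(nT)$ on some instance with two groups and $K=1$.*

*(b) Some algorithm has $\mathrm{Soft}(T)=O(L^{1/3}n^{4/3}T^{2/3})$ on every instance. Every algorithm has $\mathrm{Soft}(T)=\Omega(n^{4/3}T^{2/3})$ on some instance with two groups and $K=1$.*

The proof is in Appendix A.5. In the instances of part (a), all positive triggering probabilities are at least $1/2$ and all gaps are at most $n-1$. For fixed $n$, the bound in Theorem 2 of Wang et al. is therefore uniformly $O(\log T)$ on them. With an exact oracle, that theorem cannot hold as stated. The step that fails is monotonicity: raising an edge probability can raise $\tau_i$ and make a diverse set non-diverse.

**Theorem 4 (Welfare function regret).** *With constants depending only on $\alpha$, Algorithm 1 has regret*
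$$\begin{array}{ll}
\tilde O\big(\min\{n\sqrt{nT},\ n^3/\Delta\}\big),&\alpha\ge1/2,\\[2pt]
\tilde O\big(\min\{n^{1+\alpha}T^{1-\alpha},\ n^{1+1/\alpha}\Delta^{1-1/\alpha}\}\big),&0<\alpha<1/2,\\[2pt]
\tilde O\big(\min\{\eta^{\alpha-1/2}n\sqrt{nT},\ \eta^{2\alpha-1}n^3/\Delta\}\big),&\alpha\le0.
\end{array}$$
*Suppose $n$ is sufficiently large in terms of $\alpha$, and that $T\ge n/\eta$ if $\alpha\le0$. Then the first term of each minimum is, up to a constant, a worst-case lower bound for every algorithm, already with two groups and $K=1$.*

The proof is in Appendix A.6.

**Using the offline oracle of FOIM.** An $(a,\beta)$-oracle takes edge weights and returns, with probability at least $\beta$, a set whose reward under those weights is at least $a$ times the optimum. Put $\lambda=\ln(2mT^2)$. Let $N_e$ be the number of observations of $e$ so far, and let $\hat\mu_e$ be their mean. In each round, play the oracle's answer for
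$$\bar\mu_e=\max\{x\in[0,1]:\ h^2(x,\hat\mu_e)\le\lambda/N_e\},$$
with $\bar\mu_e=1$ when $N_e=0$.

**Proposition 1.** *Let $W$ be bounded, nonnegative and nondecreasing. Let $\Delta_a$ be the least positive value of $a\,\mathrm{OPT}-r_\mu(S)$. For every $\delta\in(0,1]$, this algorithm satisfies*
$$a\beta T\,\mathrm{OPT}-\mathbb E\sum_tr_\mu(S_t)\le T\omega(\delta)\mathbf 1\{\omega(\delta)\ge\Delta_a\}+O\Big(m\lambda\log\frac{2m}\delta\Big)\frac{\omega(\delta)}{\delta^2}.$$

The proof is in Appendix A.7. This gives $\tilde O(T\omega(\sqrt{m/T}))$, as well as gap-dependent bounds with a single factor of $\log T$.

## 6 Conclusion and Future Work

The Hellinger modulus of a fairness notion determines its worst-case learning cost in a network, up to logarithms. Two questions remain open. We do not know whether the rate of Theorem 1 is attainable on dense graphs in polynomial time with an offline oracle. Also, our lower bound for maximin fairness covers all $K\le n/200$, but the others use $K=1$. For those notions, a large prescribed budget might permit smaller regret.

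## A Appendix

### A.1 Uniform Confidence Bound

We prove Lemma 2 by replacing $\mu$ with $\hat\mu$ on one set of nodes at a time. For $A\subseteq V$, let $\mu^A$ equal $\hat\mu$ on edges whose tail is in $A$, and $\mu$ elsewhere. Write $p_v^A=p_v^{\mu^A}(S)$. Let $\mathcal D$ denote all the samples.

**Step 1: Cells.** Given a covered $S$, partition $V$ into cells indexed by pairs $(N,R)$, with $R\in\{1,2,4,\dots,\epsilon^{-2}\}$.

- A heavy node $v$ goes in the cell $(N_v,R)$ with $1/(2R)<p_v(S)\le1/R$. Here $R<\epsilon^{-2}$.
- Every other node goes in $(N_v,\epsilon^{-2})$.

Call an index *light* if $R=\epsilon^{-2}$, and *heavy* otherwise. There are at most $L^2$ indices. Order them by increasing $N$ and then by increasing $R$. The partition depends on $S$ but not on $\mathcal D$.

Fix an index $(N,R)$. Let $U=U(S)$ be its cell, and let $A=A(S)$ be the union of the earlier cells. We will show that
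$$h(p_v^{A\cup U},p_v^A)\le\epsilon/L^2\quad\text{for all }v.\tag{3}$$
The lemma then follows from the triangle inequality. Only sets with $U\ne\emptyset$ need attention.

Put $\kappa=RN\epsilon^2/\Lambda$, so that $\kappa\le N/\Lambda$. For a light index, $\kappa=N/\Lambda\ge K$. For a heavy index, let $B$ consist of the nodes in $A\cup U$ with count $N$. Each is heavy and has $p_v(S)>1/(2R)$. Thus (1) gives
$$1\le|U|\le|B|\le2\kappa.\tag{4}$$
The rest of $A$ is the fixed set of nodes with count below $N$. So a heavy index has at most $(n+1)^{4\kappa}$ possible pairs $(A,U)$. For either kind of index we may assume $\kappa\ge1/2$.

**Step 2: Replays.** The following auxiliary randomness is shared by all $S$. For every edge whose tail has count $N$, independently permute its $N$ samples uniformly at random and append infinitely many fresh samples. This is its stack. Unconditionally, the stacks are independent i.i.d. sequences. Also draw independent uniform variables $\xi_{j,e}\in[0,1]$ for $j\le R$ and $e\in E$.

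For a pair $(A,U)$, *background $j$* declares an edge with tail outside $U$ live if $\xi_{j,e}\le\mu^A_e$. Since $A\cap U=\emptyset$, the backgrounds are independent of the stacks of edges with tail in $U$.

Put $s=\lfloor N/(800L)\rfloor\ge N/(1600L)$ and $M=Rs$. Run $M$ cascades from $S$, called *replays*, using each background for $s$ consecutive replays. An activated node of $U$ reads the next unread entry of each of its out-edges. Let $Y_v$ be the fraction of replays that activate $v$.

Let $f_{j,v}$ be the probability that $S$ activates $v$ when background $j$ is fixed and the edges with tail in $U$ are drawn from $\mu$. Put $\bar f_v=\frac1R\sum_jf_{j,v}$. We will use two different conditionings.

- Given the backgrounds, the replays are independent and $Y_v$ has mean $\bar f_v$.
- Given $\mathcal D$, the variables $f_{1,v},\dots,f_{R,v}$ are i.i.d. with mean $p_v^A$.

**Step 3: A union bound over records.** For a light index, a *record* is a pair $(S,v)$, and its score is $Y_v$. There are at most $n(n+1)^K$ records.

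For a heavy index we use a different description. Let $Q_j$ be the set reachable from $S$ using only the live edges of background $j$, and put $F_j=Q_j\cap U$. On any live path from $S$ that meets $U$, the first node in $U$ belongs to $F_j$. Starting each replay from $F_j$ instead of $S$ therefore activates the same nodes of $U$ and reads the same entries. Moreover, $S$ activates $v$ exactly when $v\in Q_j$ or $F_j$ activates $v$.

Accordingly, a record for a heavy index consists of:

- a possible pair $(A,U)$ and a node $v$;
- sets $F_1,\dots,F_R\subseteq U$ with $\sum_j|F_j|\le400L\kappa$;
- a bit $\sigma_j$ for each nonempty $F_j$;
- an integer $z$ between $0$ and the number of empty $F_j$.

To score a record, run the replays from its sets $F_j$. A replay with $F_j\neq\emptyset$ scores $1$ if $\sigma_j=1$ or it activates $v$. Among the replays with $F_j=\emptyset$, the first $zs$ score $1$. All other replays score $0$. The score of the record is the mean over the $M$ replays.

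Suppose the sets $F_j=Q_j\cap U$ arising from $S$ satisfy the size bound. Take $\sigma_j=\mathbf 1\{v\in Q_j\}$, and let $z$ count the $j$ with $F_j=\emptyset$ and $v\in Q_j$. This record has score $Y_v$, and its mean given the realized backgrounds is $\bar f_v$.

The sets and bits are specified by at most $400L\kappa$ triples $(j,w,\sigma_j)$ with $w\in F_j$. So the number of records is at most
$$(n+1)^{4\kappa}\,n\,(2Rn+1)^{400L\kappa}(R+1).$$
For both kinds of index, there are thus at most $e^{c_1L^2\kappa}$ records, with $c_1$ absolute and independent of $c_0$.

Put $b=(c_1+40)L^2\kappa$. If $c_0\ge6400(c_1+40)$, then
$$\frac bM\le\frac{1600(c_1+40)L^3\epsilon^2}{\Lambda}\le\frac{\epsilon^2}{4L^4},\qquad b<\frac N4.\tag{5}$$

For each fixed record, given its backgrounds, the score is a mean of $M$ independent Bernoulli variables. Let $\mathcal G$ be the event that every record's score is within $b/M$ of this conditional mean in $h^2$. By (H3),
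$$\Pr[\mathcal G^c]\le2e^{-40L^2\kappa}\le2^{-20L}.$$
Apply Markov's inequality and a union bound over indices. With probability at least $1-L^22^{-10L}\ge1-2^{-8L}$, the data satisfy $\Pr[\mathcal G^c\mid\mathcal D]\le2^{-10L}$ at every index. Fix such data from now on.

**Step 4: The stacks rarely run out.** Fix a covered $S$, and assume inductively that (3) holds at all earlier indices. Then $h(p_w^A,p_w(S))\le\epsilon$ for all $w$. By (H1), each $w\in U$ has
$$p_w^A\le2p_w(S)+2\epsilon^2\le130/R.$$

Let $\mathcal H$ be the event that $\sum_jf_{j,w}\le200L$ for all $w\in U$. Since $2^x\le1+x$ on $[0,1]$, we have $\mathbb E[2^{\sum_jf_{j,w}}\mid\mathcal D]\le e^{130}$. Hence
$$\Pr[\mathcal H^c\mid\mathcal D]\le ne^{130}2^{-200L}\le2^{-10L}.$$
So $\mathcal G\cap\mathcal H$ fails with conditional probability at most $\zeta=2^{1-10L}$.

If $w\in F_j$, then $f_{j,w}=1$. At a heavy index, $\mathcal H$ and (4) therefore give $\sum_j|F_j|\le200L|U|\le400L\kappa$. Thus, at either kind of index, on $\mathcal G\cap\mathcal H$ we have
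$$h^2(Y_v,\bar f_v)\le b/M\quad\text{for all }v.\tag{6}$$
On this event, by (H1) and (5), the number of entries read from any stack of $w\in U$ is
$$MY_w\le2M\bar f_w+2b\le400Ls+2b<N.\tag{7}$$

**Step 5: From replays to $\hat\mu$.** Compare a given replay with the cascade that uses the same background but reads entry number $N$ of each stack. Given $\mathcal D$, those entries are independent Bernoulli$(\hat\mu_e)$ variables, independent of the background. So the comparison cascade activates $v$ with conditional probability $p_v^{A\cup U}$.

Now condition also on the backgrounds and on all entries read by earlier replays. Suppose fewer than $N$ entries have been read from each stack. Then the unread entries in positions up to $N$ are in uniformly random order, independently across stacks. The replay and the comparison cascade thus have the same conditional law. By (7), the supposition fails with probability at most $\zeta$. Averaging over replays gives
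$$\big|\mathbb E[Y_v\mid\mathcal D]-p_v^{A\cup U}\big|\le\zeta.$$

On the other hand, (H2) and (6) give $h^2(\mathbb E[Y_v\mid\mathcal D],p_v^A)\le b/M+2\zeta$. Using (H1), (5) and $\epsilon\ge2^{-L}$,
$$h(p_v^{A\cup U},p_v^A)\le\sqrt{2\zeta}+\sqrt{b/M+2\zeta}\le\frac\epsilon{2L^2}+4\cdot2^{-5L}\le\frac\epsilon{L^2}.$$
This proves (3) and completes the induction. ∎

### A.2 Upper Bound for General Fairness Notions

We prove Theorem 1(a). Call a completed phase *accurate* if its new estimate satisfies $h(p_v^{\hat\mu}(S),p_v(S))\le\epsilon$ for all $v$ and all $S$ that were in $\mathcal A$ at its start.

**Accuracy.** Consider a phase that ends by round $T$, so that $\epsilon^{-2}\le T$ and $N_v\le T$. Condition on the earlier history, and suppose the previous phase was accurate. For $S\in\mathcal A$, the old estimate satisfies
$$\big|\sqrt{p_v^{\hat\mu}(S)}-\sqrt{p_v(S)}\big|\le2\epsilon.$$
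This also holds trivially in phase $0$. Hence $\underline p_v(S)\le p_v(S)$ for all $v$, and $\underline p_v(S)\ge p_v(S)/4$ for heavy $v$.

At the maximizer $\rho$, the derivative of the design objective toward the point mass at $S$ is nonpositive. This says
$$\sum_{v\in V^+}\underline p_v(S)/\underline p_v(\rho)\le|V^+|\le n.$$
Since $N_v\ge T_\ell\,\underline p_v(\rho)/4$, we get
$$\sum_{v\text{ heavy for }S}\frac{p_v(S)}{N_v}\le\frac{16n}{T_\ell}=\frac{\epsilon^2}\Lambda.$$
So every set in $\mathcal A$ is covered.

The counts are fixed before the phase begins. Generate the phase from fresh stacks, and apply Lemma 2 to their first $N_v$ entries. It remains to check that these entries are observed. If $N_v=N_0$, the sweeps ensure this. Otherwise, the draws from $\rho$ activate $v$ a binomial number of times, with mean $T_\ell\,p_v(\rho)\ge2N_v$. By Chernoff's bound, this number is below $N_v$ with probability at most $e^{-N_0/4}$.

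At most $L$ phases are started. So all completed phases are accurate except with probability at most $L(2^{-8L}+ne^{-N_0/4})\le1/T$.

**Regret.** In an accurate phase, (H1) and (H2) give $|r_{\hat\mu}(S)-r_\mu(S)|\le\omega(2\epsilon)$ on $\mathcal A$. An optimal admissible set therefore survives, and every survivor loses at most $4\omega(2\epsilon)$ per round. By Lemma 1, each set in $\mathcal A$ during phase $\ell$ loses at most $16\omega(2^{-\ell})$. This also holds for $\ell=0$.

Fix $\delta\in(0,1]$. The regret has three parts.

- A draw from $\rho$ in a phase with $\epsilon<\delta$ loses at most $16\omega(\delta)$. It loses nothing if $16\omega(\delta)<\Delta$.
- If $\epsilon\ge\delta$, then $\omega(\epsilon)\le2\epsilon\,\omega(\delta)/\delta$. The draws in all such phases lose at most
$$\sum_{\epsilon\ge\delta}\frac{512n\Lambda\,\omega(\delta)}{\delta\epsilon}\le\frac{1024n\Lambda\,\omega(\delta)}{\delta^2}.$$
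- Sweeps take at most $2n\Lambda$ rounds per phase. Together with the failure event, they cost at most $(2nL\Lambda+1)\,\omega(\pi/2)$, and $\omega(\pi/2)\le3\omega(\delta)/\delta$.

Adding these proves (2). For the last assertion, take $\delta=L^4\sqrt{n/T}$ and apply Lemma 1. If this $\delta$ exceeds $1$, use $\mathrm{Reg}(T)\le2T\omega(1)\le2T\omega(\delta)$ instead. ∎

### A.3 Lower Bound for General Fairness Notions

**Lemma 3 (Hidden candidates).** *Suppose a graph contains $K$ disjoint blocks of $q$ candidate nodes, where $66\le q\le T$. Candidates have no in-edges, and each has one special out-edge. Its probability is $\theta_1$ for one good candidate per block and $\theta_0$ for the others. All other probabilities are fixed. Assume*
$$d(\theta_0,\theta_1)\le\tfrac1{24}\sqrt{q/T}.$$
*For every algorithm with budget $K$, some placement of the good candidates has the following property. The expected number of pairs (round, block) in which the good candidate is not seeded is at least $KT/6$.*

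*Proof.* Place the good candidates uniformly and independently. Put $M=\lceil32T/q\rceil\le33T/q\le T/2$. Fix one block and the placement in the other blocks. Let $P_j$ be the law when its candidate $j$ is good, and let $P_0$ be the law when none is.

List the seedings of this block's candidates in time order, breaking ties by index. Let $\mathcal E_j$ be the event that $j$ occurs more than $M$ times among the first $8T$ of them. Then $\sum_jP_0(\mathcal E_j)\le8T/M\le q/4$.

The event $\mathcal E_j$ depends on the stack of $j$'s special edge only through its first $M$ entries. By (H4), $P_j(\mathcal E_j)\le P_0(\mathcal E_j)+\sqrt{33}/24$. So the average of $P_j(\mathcal E_j)$ over $j$ is at most $1/2$.

In any run, at most $K/8$ blocks receive more than $8T$ seedings. In expectation, at least $3K/8$ good candidates are therefore seeded at most $M\le T/2$ times. This gives at least $3KT/16\ge KT/6$ misses. ∎

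We now prove Theorem 1(b).

**The graph.** Take $g$ disjoint nonempty groups of any sizes with total at most $n/2$. Add two relay nodes $z_0,z_1$. The remaining $q\ge n/2-2$ nodes are candidates. The admissible sets are the single candidates.

Each candidate has an edge of probability $1$ to $z_0$ and a special edge to $z_1$. Both relays have an edge to every group member. There are at most $2n$ edges.

Let $b_i,s_i\ge0$ with $b_i+s_i\le1$. Give the edges from $z_0$ to $C_i$ probability $b_i$. Give those from $z_1$ to $C_i$ probability $s_i/(1-b_i)$, or $0$ if $b_i=1$. A candidate whose special edge has probability $\theta$ then yields utilities $b_i+\theta s_i$.

Fix $\theta<\theta'$ and $x_i\le y_i$. Solving $x_i=b_i+\theta s_i$ and $y_i=b_i+\theta's_i$ gives valid $b_i,s_i$ exactly when
$$x_i\theta'\ge y_i\theta,\qquad(1-y_i)(1-\theta)\ge(1-x_i)(1-\theta').\tag{8}$$
These conditions always hold when $x_i=y_i$.

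**A few pairs $(\theta,\theta')$ suffice.** Put $\delta=\frac1{120}\sqrt{q/T}$. We construct $O(\log(1/\delta))$ pairs with $d(\theta,\theta')=5\delta$ such that every $x_i<y_i$ with $d(x_i,y_i)\le\delta$ satisfies (8) for one of them.

Write $x_i=\sin^2\varphi$, $y_i=\sin^2\varphi'$, $\theta=\sin^2\psi$ and $\theta'=\sin^2(\psi+5\delta)$. Reflection of $[0,1]$ exchanges the two conditions in (8). At the cost of doubling the number of pairs, we may thus assume $\varphi\le\pi/4$.

If $\varphi<\delta$, take $\psi=0$. Then $\theta=0$ and $y_i\le\theta'$, which gives (8).

Otherwise, take $\psi=2^k\delta$ with $\psi\le\varphi<2\psi$. After taking logarithms, (8) reads
$$\int_\varphi^{\varphi'}\cot\le\int_\psi^{\psi+5\delta}\cot,\qquad\int_\varphi^{\varphi'}\tan\le\int_\psi^{\psi+5\delta}\tan.$$
The first inequality holds because $\cot$ is positive and decreasing, $\psi\le\varphi$, and $\varphi'-\varphi\le\delta$. For the second, $\varphi'\le\min\{3\psi,1\}$ gives $\tan\varphi'\le\frac53\varphi'\le5\tan\psi$. Its left side is therefore at most $5\delta\tan\psi$, which is at most its right side.

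**Conclusion.** Choose $x,y$ with $\max_id(x_i,y_i)\le\delta$ and $|W(x)-W(y)|\ge\omega(\delta)/2$. Classify the coordinates where they differ by the sign of the difference and by the pair $(\theta,\theta')$ that serves them. There are $J=O(\min\{g,\log_2(2T/n)\})$ nonempty classes.

Move from $x$ to $y$ one class at a time. Some step changes $W$ by at least $\omega(\delta)/(2J)$. Its endpoints are coordinatewise ordered and satisfy (8) for a single pair. They are therefore realized by the special-edge probabilities $\theta$ and $\theta'$.

Give the good candidate the probability with the larger reward. Every other action, admissible or not, loses at least $\omega(\delta)/(2J)$. Lemma 3 with $K=1$ gives regret at least $T\omega(\delta)/(12J)$. Finally, $\omega(\delta)=\Omega(\omega(\sqrt{n/T}))$ by Lemma 1. ∎

### A.4 Regret of Maximin Fairness

**Upper bound.** Suppose $\omega(\delta)\le B\delta^\nu$ for all $\delta$, with $0<\nu\le1$. Then $\Delta\le2B$, so we may use (2) with $\delta=(\Delta/(32B))^{1/\nu}$. The indicator vanishes. Together with the problem-independent bound, this gives
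$$\mathrm{Reg}(T)=\tilde O\big(\min\{BT(n/T)^{\nu/2},\ n\Delta(B/\Delta)^{2/\nu}\}\big),\tag{9}$$
with constants depending on $\nu$. For maximin fairness, take $B=\nu=1$.

**Lower bound.** A *star* is a set of nodes with a hub that has an edge of probability $1$ to each of the others. Put $q=\lfloor(n-1)/(2K)\rfloor$, so that $q\ge66$ and $Kq\ge n/4$.

One group is a single node $z$. Split the other nodes into $K$ groups, each with $q$ candidates and a star of at least $q$ nodes. Each candidate has an edge of probability $1$ to its group's hub and a special edge to $z$. Set
$$\theta_0=\frac1{8K},\qquad\theta_1=\frac{1+\gamma}{8K},\qquad\gamma=\frac16\sqrt{\frac{Kq}T}\le1.$$
The derivative of $\arcsin\sqrt x$ is $1/(2\sqrt{x(1-x)})$. Hence $d(\theta_0,\theta_1)\le\gamma/(4\sqrt K)=\frac1{24}\sqrt{q/T}$.

Seeding the good candidates gives each of the $K$ groups utility at least $1/2$. The reward is then $1-(1-\theta_1)^K$, which lies in $[3\gamma/32,\,1/4]$.

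A set that does not have exactly one seed in each of these groups earns $0$. For a set that does, each missed good candidate lowers $p_z$ by at least
$$(\theta_1-\theta_0)(1-\theta_1)^{K-1}\ge\frac{3\gamma}{32K}.$$
In both cases the loss is at least $3\gamma/(32K)$ per missed good candidate. Lemma 3 gives regret at least $\gamma T/64=\Omega(\sqrt{nT})$. ∎

### A.5 Regret of Diversity Fairness

**The instances.** Let $K=1$, $s=\lfloor n/8\rfloor\ge4$ and $q=n-4s-3\ge n/4$. Group $C_1$ contains $q$ candidates, two stars of size $s$ with hubs $w_1,w_2$, and a node $z$. Group $C_2$ contains two nodes $x,y$ and $2s$ leaves. Besides the star edges, we have the following.

- Candidate $j$ points to $w_1$ with probability $1$ and to $w_2$ with probability $\theta_j$.
- Node $x$ points to $w_1$ and $z$ with probability $1$, and to $w_2$ with probability $1/2$.
- Node $y$ points to $w_1$ and $w_2$ with probability $1$.
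- Node $z$ points to every leaf of $C_2$ with probability $1$.

The thresholds are $\tau_1=1+s+s\max_j\theta_j$ and $\tau_2=1$. We have $I_1(x)=1+3s/2$ and $I(x)=2+7s/2$. Every other action has spread at most $2s+1$, and $y$ attains this value.

For an integer $M\ge1$, put $\gamma=1/(8\sqrt M)$. Under $P_0$, all $\theta_j$ equal $1/2$. Under $P_j$, only $\theta_j$ is changed, to $1/2+\gamma$. The seed $y$ is diverse in all these instances.

Under $P_0$, the seed $x$ is diverse, and every other action loses at least $s$ in both forms of regret. Under $P_j$, the seed $x$ violates the first constraint by $s\gamma$. Since $d(1/2,1/2+\gamma)\le2\gamma$, (H4) bounds the total variation between $M$ samples of the changed edge by $1/4$.

**Part (a).** Take $M=T$, and let $\mathcal E$ be the event that $x$ is played at least $T/2$ times. Then $P_0(\mathcal E^c)+P_1(\mathcal E)\ge3/4$. Under $P_1$, the seed $x$ earns $0$ and loses $2s+1$. One of the two instances therefore has regret at least $3sT/16$.

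**Part (b), lower bound.** Take $M=\lceil(T/q)^{2/3}\rceil$, so that $qM\le2T$. Let $Z$ count the rounds in which $x$ is not played. If $\mathbb E_0Z\ge qM/16$, the soft regret under $P_0$ is at least $sqM/16=\Omega(n^{4/3}T^{2/3})$.

Otherwise $\mathbb E_0Z\le T/8$, and some candidate $j$ is seeded at most $M/16$ times in expectation under $P_0$. Let $\mathcal E$ be the event that $Z\le T/2$ and $j$ is seeded at most $M$ times. Markov's inequality gives $P_0(\mathcal E)\ge11/16$.

This event depends on the changed edge only through the first $M$ entries of its stack. Hence $P_j(\mathcal E)\ge7/16$. The soft regret under $P_j$ is at least $7s\gamma T/32=\Omega(n^{4/3}T^{2/3})$.

**Part (b), upper bound.** Each round costs at most $2n$. Put $\epsilon=(nL/T)^{1/3}$. The claim is trivial if $\epsilon>1$.

Otherwise, perform $N=\lceil2KL/\epsilon^2\rceil$ sweeps, which take at most $6nL/\epsilon^2$ rounds. Form $\hat\mu$ from the first $N$ observations of each edge, and let hats denote quantities computed from $\hat\mu$. In all remaining rounds, play a maximizer of $\hat I(S)$ subject to
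$$\hat I_i(S)\ge\hat\tau_i-2\epsilon|C_i|\quad\text{for all }i.$$
If no set qualifies, play any set.

To analyze this, permute each edge's samples independently and form $N$ live-edge graphs. These are i.i.d. with law $\mu$. For fixed $S$ and $v$, the number $p_v^{\hat\mu}(S)$ is the conditional expectation, given the data, of the fraction of these graphs in which $S$ reaches $v$. Jensen's inequality for the moment generating function and Hoeffding's lemma give
$$\Pr\big[|p_v^{\hat\mu}(S)-p_v(S)|>\epsilon\big]\le2e^{-2N\epsilon^2}.$$
The same holds within each $G[C_i]$. There are at most $2n(n+1)^K$ such estimates in total. With probability at least $1-1/T$, all $I_i(S)$ and $\tau_i$ are therefore estimated within $\epsilon|C_i|$.

On this event an optimal diverse set qualifies. The chosen set loses at most $2\epsilon n$ in spread and has total violation at most $4\epsilon n$. Thus
$$\mathrm{Soft}(T)\le12n^2L/\epsilon^2+6\epsilon nT+2n=O(L^{1/3}n^{4/3}T^{2/3}).\qquad∎$$

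### A.6 Regret of Welfare Function

The upper bounds follow from (9) and Lemma 1.

For the lower bounds, write $\phi=\phi_\alpha$ and $\alpha_+=\max\{\alpha,0\}$. Put $s=\lfloor n/2^{2+\alpha_+}\rfloor$ and $q=\lfloor n/3\rfloor$. Group $C_2$ is a star of size $s$. Group $C_1$ consists of $q$ candidates and a star on all remaining nodes. Each candidate has an edge of probability $1$ to the hub of $C_1$ and a special edge to the hub of $C_2$.

We have
$$\phi(1)-\phi(0)\le3\cdot2^{\alpha_+}\big(\phi(1/2)-\phi(0)\big).$$
For $\alpha>0$ this is immediate. For $\alpha\le0$ it follows from concavity on $[\eta,1]$ and $\eta\le1/4$. Also $|C_1|\ge3n/4\ge3\cdot2^{\alpha_+}s$. Consequently, every candidate earns at least
$$|C_1|\phi(1/2)+s\phi(0)\ge|C_1|\phi(0)+s\phi(1).$$
The right side bounds the reward of the empty set and of any seed in $C_2$. A seed in the star of $C_1$ is also no better than any candidate. So, for $\theta_1>\theta_0$, every action other than the good candidate loses at least $s(\phi(\theta_1)-\phi(\theta_0))$.

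Put $\delta=\frac1{24}\sqrt{q/T}$. Given $\theta_0\le1/2$, choose $\theta_1>\theta_0$ with $d(\theta_0,\theta_1)=\delta$. Then $\sqrt{\theta_1}-\sqrt{\theta_0}\in[\delta/2,\delta]$. We choose $\theta_0$ according to $\alpha$.

- **When $\alpha\ge1/2$,** take $\theta_0=1/2$. Then $\phi(\theta_1)-\phi(\theta_0)=\Omega_\alpha(\delta)$.
- **When $0<\alpha<1/2$,** take $\theta_0=0$. The difference is $\Omega_\alpha(\delta^{2\alpha})$.
- **When $\alpha\le0$,** take $\theta_0=\eta$. Since $T\ge n/\eta$, we have $\delta\le\sqrt\eta$ and $\theta_1\le4\eta$. The difference is $\Omega_\alpha(\eta^{\alpha-1/2}\delta)$.

By Lemma 3, the regret is at least $sT/6$ times this difference. ∎

### A.7 Regret with an Offline Oracle

We prove Proposition 1 along the lines of Hu & Ghuge (2026). We use the sequential Hellinger inequality (Foster et al., 2024, Lemma D.2). For two laws $P,Q$ of a sequence $X_1,\dots,X_m$, with $H$ the Hellinger distance, it states that
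$$H^2(P,Q)\le7\,\mathbb E_P\sum_kH^2\big(P_k(\cdot\mid X_{<k}),Q_k(\cdot\mid X_{<k})\big).$$
Apply it to the edges of a cascade revealed one at a time, padded with constants. By data processing,
$$h^2\big(p_v(S),p_v^{\bar\mu}(S)\big)\le7\sum_{e=(w,w')}p_w(S)\,h^2(\mu_e,\bar\mu_e).\tag{10}$$

By (H3), with probability at least $1-1/T$, every round has $\mu\le\bar\mu$ and $h^2(\mu_e,\bar\mu_e)\le\min\{2,4\lambda/N_e\}$. Using the counts at the start of round $t$, put
$$Z_t=\sum_{e=(w,w')}p_w(S_t)\min\{2,4\lambda/N_e\},\qquad d_t=\sqrt{28Z_t}.$$
On this event, whenever the oracle succeeds, monotonicity, (10), (H1) and (H2) give
$$a\,\mathrm{OPT}\le r_{\bar\mu}(S_t)\le r_\mu(S_t)+\omega(d_t).$$
Since $W\ge0$, it suffices to bound the expected sum of $a\,\mathrm{OPT}-r_\mu(S_t)$ over the rounds in which the oracle succeeds.

Fix $x\in(0,1]$ and put $N^*=224m\lambda/x^2$. Edges with $N_e>N^*$ contribute at most $x^2/56$ to $Z_t$. If $d_t>x$, the other edges therefore contribute at least $x^2/56$.

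Given the past and $S_t$, the count of $e=(w,w')$ increases with probability $p_w(S_t)$. The expected total contribution of those other edges over all rounds is thus at most
$$m\sum_{N=0}^{\lfloor N^*\rfloor}\min\{2,4\lambda/N\}=O\big(m\lambda\log(2m/x)\big).$$
So the expected number of rounds with $d_t>x$ is $O(m\lambda\log(2m/x)/x^2)$.

Rounds with $d_t\le\delta$ contribute at most $T\omega(\delta)\mathbf 1\{\omega(\delta)\ge\Delta_a\}$. Assign each other round to the largest $x=2^k\delta\le1$ with $d_t>x$. Its loss is at most $\omega(4x)\le2^{k+2}\omega(\delta)$. Summing over $k\ge0$ gives $O(m\lambda\log(2m/\delta))\,\omega(\delta)/\delta^2$. The failure event adds at most $\omega(\pi/2)\le3\omega(\delta)/\delta$. ∎
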